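# Quasi-Analytic but Not Analytic: the Limiting Expected Number of Tables of the Powered Chinese Restaurant Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Powered Chinese Restaurant Process, a cluster attracts observations in proportion to its population raised to a power $r$. For $r>1$, the expected number of clusters has a finite limit $Z(r)$. Earlier work relates this limit to the Riemann zeta function and suggests taking $r$ complex. We prove a lower bound on the derivatives of $Z$ that limits both ideas, and a matching upper bound. For every concentration parameter $\alpha>0$ and all $2<r_1<r_2$,
$$\max_{r_1\le r\le r_2}|Z^{(k)}(r)|=k!\left(\frac{(1+o(1))\log k}{\pi r_1}\right)^k\qquad(k\to\infty).$$
The function $Z$ is quasi-analytic on $(1,\infty)$, so its derivatives at one point determine it. Yet its Taylor series has radius of convergence zero at every $r\ge2$. For $\alpha$ outside a set of zero logarithmic capacity, the radius is zero at every $r>1$.

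## 1 Introduction

The Dirichlet process dates back to Ferguson's work of 1973 [6]. It has become a standard prior for clustering when the number of clusters is unknown. One reason is that its effects can be computed: after $N$ observations, it produces $\sum_{n<N}\alpha/(\alpha+n)$ clusters on average.

This prior also makes the attraction of a cluster linear in its size. Lu, Li and Dunson [9] and Poux-Médard, Velcin and Loudcher [12] relax this by raising the size to a power $r$. The result is the Powered Chinese Restaurant Process (PCRP). For $r>1$, the authors of [12] argue that the expected number of clusters tends to a limit proportional to a value of the zeta function. They also propose a complex analysis of the process, a proposal repeated in [11].

However, that argument leaves the proportionality factor open. One may hope for an exact formula in terms of special functions, which would also give a meaning to complex powers.

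In this work, we show that no analytic formula is exact on any interval of powers above 2. For almost every $\alpha$, none is exact on any interval above 1. Above 2, we also find the exact rate at which analyticity fails.

## 2 Background

### 2.1 Motivation

Suppose the occupied tables have populations $N_1,\dots,N_K$. In the PCRP with concentration $\alpha>0$, the next customer joins table $j$, or opens a new table, with respective probabilities
$$\frac{N_j^r}{\alpha+N_1^r+\dots+N_K^r},\qquad\frac{\alpha}{\alpha+N_1^r+\dots+N_K^r}.\tag{1}$$
Let $K_N$ be the number of tables after $N$ customers. For $r>1$, set $Z(r)=\lim_N\mathbb E K_N$.

With one table of size $L$ and $n$ singletons, the denominator in Eq. 1 vanishes at $r=(\log(n+\alpha)+i\pi)/\log L$. These points accumulate on the real axis. This alone says nothing about $Z$, because poles can cancel. For instance, the probabilities of all seating arrangements add up to the constant 1. Our main task is to show that the cancellation in $Z$ is incomplete.

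### 2.2 Previous works

**Powered Chinese Restaurant Process.** In [9], Eq. 1 is used inside a Gibbs sampler to remove small clusters. We study the sequential process of [12]. Proposition 3 of that paper gives $\mathbb EK_N\propto\sum_{n\le N}n^{-r}$ for $r\ge1$, which leads to $\zeta(r)$. The discussion following it writes $\zeta((r^2+1)/2)$. Our results apply to both readings.

**Superlinear urns.** Urns with power feedback are usually studied through Rubin's exponential embedding [3,10]. Gottfried and Grosskinsky [7] use it to find the tail distributions of the losing colours. They recall an exponential series for the density of the explosion time, and show that this density is not analytic at time zero. We use the same embedding and the same series. We know of no earlier result on analyticity of $Z$ in the power.

**Smooth functions that are nowhere analytic.** Fabius [5] gave a probabilistic example. It is flat at the origin, so it is not quasi-analytic. Quasi-analytic examples can be built from series with suitably placed poles. This idea goes back to Borel; see Carleman [1], and Jaffe [8] for functions of a given Denjoy–Carleman class that lie nowhere in a smaller one. In our problem, the poles and their coefficients are imposed by the process.

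Our proofs borrow three further ideas: extensions with a small $\bar\partial$-derivative [4], Gaussian test functions of Fourier–Bros–Iagolnitzer type [15], and the Bernstein–Siciak approach to separate analyticity [14].

### 2.3 Contributions

1. For every $\alpha>0$, the function $Z$ is quasi-analytic on $(1,\infty)$ (Proposition 2).
2. For every $\alpha>0$, we find the growth rate of its derivatives on compact subintervals of $(2,\infty)$, including the constant. Its Taylor series diverges at every $r\ge2$. This is the main result (Proposition 5).
3. For $\alpha$ outside a set of zero logarithmic capacity, the Taylor series diverges at every $r>1$ (Proposition 6).

## 3 The model

We write complex powers as $r=a+ib$. The parameter $\alpha>0$ is fixed, except in Section 4.4. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the compact set of powers under consideration. We write $X\asymp Y$ for $cY\le X\le CY$.

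### 3.1 The restaurant in continuous time

Let $X_1,X_2,\dots$ be independent standard exponential variables. For real $r>1$, set
$$S=\sum_{j\ge1}X_j/j^r,\qquad V_r(t)=\mathbb E(S-t)_+.$$

**Proposition 1.** *For $r>1$, we have $Z(r)=B(r)F(r)$, where*
$$B(r)=\alpha e^{\alpha\zeta(r)},\qquad F(r)=\int_0^\infty e^{-\alpha t-\alpha V_r(t)}\,dt.\tag{2}$$

*Proof.* Start from an empty restaurant and open tables at the times of a Poisson process of rate $\alpha$. Independently, let each table of size $j$ gain a customer at rate $j^r$. The jump chain follows Eq. 1. Its jump times increase to the first time $\mathcal T$ at which a table becomes infinite.

Each table becomes infinite after an independent delay distributed as $S$. The number of tables that have done so by time $t$ is therefore Poisson, with mean
$$\alpha\,\mathbb E(t-S)_+=\alpha\,(t-\zeta(r)+V_r(t)).$$
Hence $\mathbb E\mathcal T=e^{\alpha\zeta(r)}F(r)$. Optional stopping for the Poisson process gives $Z(r)=\alpha\,\mathbb E\mathcal T$. ∎

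### 3.2 Expansion over integer partitions

For $\Re r>1$, define
$$d_j(r)=j^{-r}\prod_{n\ge1,\ n\ne j}\bigl(1-(j/n)^r\bigr)^{-1},\qquad h(r)=\Re\bigl(\pi\cot(\pi/r)\bigr).$$
Each $d_j$ is holomorphic and has no zeros. We use the branch of $\log d_1$ that is real on $(1,\infty)$.

**Lemma 1.**

*(a) Locally uniformly in $\Re r>1$, we have $\log|d_j|=-jh+O(\log(j+1))$ and $d_j'/d_j=O(j)$.*

*(b) For real $r>1$ and $t>0$, we have $V_r(t)=\sum_jd_j(r)e^{-j^rt}$.*

*(c) For real $r\ge2$, we have $\sum_{j\ge2}|d_j|\le(2/e)\,d_1$.*

*Proof.* (a) Let $g(x)=\log|1-x^{-r}|$, so that $|g'(x)|\le|r|/(x|x^a-1|)$. Consider the intervals of length $1/j$ centred at the points $n/j$ with $n\ge1$, $n\ne j$. The total variation of $g$ on them is $O(\log(j+1))$. The integral of $|g|$ over the rest of $(0,\infty)$ is $O(\log(j+1)/j)$. Therefore
$$\sum_{n\ne j}g(n/j)=j\int_0^\infty g+O(\log(j+1)).$$
Expanding the logarithm on $(0,1)$ and on $(1,\infty)$ gives
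$$\int_0^\infty g=\Re\Bigl(r-\sum_{n\ge1}\frac{2r}{n^2r^2-1}\Bigr)=h(r).$$
The second estimate is the interior gradient bound for the harmonic function $\log|d_j|=O(j)$.

(b) This is the known series of [7, Lemma 2.3]. By partial fractions, the sum of the first $q$ terms of $S$ exceeds $t$ with probability
$$\sum_{j\le q}e^{-j^rt}\prod_{n\le q,\ n\ne j}\bigl(1-(j/n)^r\bigr)^{-1}.$$
The product has modulus at most $j^r|d_j|\le e^{Cj}$. Let $q\to\infty$ by dominated convergence, then integrate over $[t,\infty)$.

(c) Each $|1-(j/n)^r|$ increases with $r$. At $r=2$, their product is $1/2$ by the product formula for the sine. With $x=\zeta(r)-1$, this gives $\sum_{j\ge2}|d_j|\le2x$. On the other hand, $d_1\ge e^x\ge ex$. ∎

Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be an integer partition, possibly empty. Write $|\lambda|$ for the sum of its parts and $n_j$ for the number of parts equal to $j$. Define
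$$p_\lambda(r)=\sum_j\lambda_j^r,\qquad P_\lambda=\alpha+p_\lambda,\qquad A_\lambda=\prod_j\frac{(-\alpha d_j)^{n_j}}{n_j!}.$$
Lemma 1(b) gives the absolutely convergent expansion
$$e^{-\alpha t-\alpha V_r(t)}=\sum_\lambda A_\lambda e^{-P_\lambda t}\qquad(r>1,\ t>0).\tag{3}$$
For real $r>2$ we have $h(r)>0$, so $\sum_\lambda|A_\lambda|<\infty$. Integrating Eq. 3 then gives
$$F(r)=\sum_\lambda\frac{A_\lambda(r)}{P_\lambda(r)}\qquad(r>2).\tag{4}$$
A *hook* $(M,1^n)$ is a partition with one part $M\ge2$ and $n$ parts equal to 1.

## 4 Properties of the expected number of tables

### 4.1 Quasi-analyticity

**Proposition 2.** *The function $Z$ is smooth on $(1,\infty)$. On every compact subinterval,*
$$|Z^{(k)}|\le k!\,(C\log k)^k\qquad(k\ge2).\tag{5}$$

*Proof.* Let $s=-\frac12+iu$ and $\phi_r(s)=\prod_j(1+sj^{-r})^{-1}$. For real $r$, this product equals $\mathbb Ee^{-sS}$. Fourier inversion gives $x_+=\frac1{2\pi}\int e^{-sx}s^{-2}du$, and so
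$$V_r(t)=\frac1{2\pi}\int_{\mathbb R}e^{st}\phi_r(s)s^{-2}\,du.\tag{6}$$
Fix $1<a_1<a_2$. We claim that, for some $\epsilon>0$,
$$|\phi_r(s)|\le Ce^{-c|u|^{1/a_2}}\quad\text{if }a\in[a_1,a_2]\text{ and }|b|\log(2+|u|)\le\epsilon.\tag{7}$$
First let $|u|\ge1/\epsilon$. Put $w_j=sj^{-r}$ and $Y=(4|s|)^{1/a}$. The constants in the next three estimates do not depend on the small number $\epsilon$.

- For $j>Y$, we have $|w_j|\le\frac14$ and $\Re w_j\ge-j^{-a}(\frac12+|ub|\log j)$. Hence $\sum_{j>Y}\log|1+w_j|\ge-C-C\epsilon Y$.
- For $j\le Y$, the argument of $w_j$ is within $C\epsilon$ of $\pm\pi/2$. Hence $\log|1+w_j|\ge-C\epsilon$.
- For $j\le Y/12$, we have $|w_j|\ge3$. Hence $\log|1+w_j|\ge\log2$.

Fixing $\epsilon$ small proves Eq. 7 outside a bounded range of $u$. On that range, it follows by continuity after decreasing $\epsilon$.

Now truncate Eq. 6 to $|u|\le2^n$ and insert the result in the formula for $Z$ in Proposition 1. Call the function obtained $Z_n$, and set $Z_0=0$. On the rectangle $a\in[a_1,a_2]$, $|b|\le c/n$, the truncated integrals are holomorphic and bounded uniformly in $n$ and $t\ge0$. By Eq. 7, the difference $Z_n-Z_{n-1}$ is bounded there by $C\exp(-c2^{n/a_2})$. Also $Z_n\to Z$ on the real axis.

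On compact subintervals of $(a_1,a_2)$, Cauchy's estimates now show that $Z$ is smooth and that
$$|Z^{(k)}|/k!\le\sum_{n\ge1}(Cn)^k\exp(-c2^{n/a_2}).$$
For a large constant $C_1$, the terms with $n>C_1\log k$ have a bounded sum. The other terms give Eq. 5. ∎

Denjoy's theorem [2,1] states that a function satisfying Eq. 5 on an interval is zero if it vanishes with all its derivatives at one point. Suppose the Taylor series of $Z$ at $r_0$ has a positive radius. Its sum also satisfies Eq. 5 near $r_0$, so it equals $Z$ there. Thus **the Taylor series of $Z$ has radius zero at every point where $Z$ is not analytic.**

### 4.2 Location of the poles

Fix a compact interval $J\subset(2,\infty)$ and let $U=\{a+ib:a\in J,\ |b|\le b_*\}$. The constant $b_*>0$ is taken small enough for all the estimates of this subsection. In particular $b_*^2<\alpha$, and by Lemma 1 we have on $U$
$$h\ge c,\qquad\sum_{j\ge2}|d_j|\le\tfrac34|d_1|,\qquad\sum_{\lambda\text{ with }n\text{ parts}}|A_\lambda|\le\frac{C^n}{n!}.\tag{8}$$
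For $r\in U$ with $b>0$, define
$$\mu=e^{\pi a/b},\qquad v_M=\log M-\frac\pi b,\qquad f(v)=e^{-av}\Bigl(\cos bv+\frac ab\sin bv\Bigr).$$
We have $f(0)=1$, $f'(v)=-|r|^2e^{-av}\sin(bv)/b$ and $f(v+\pi/b)=-f(v)/\mu$. So $f$ increases on $[-\pi/b,0]$, decreases on $[0,\pi/b]$, and has modulus at most $1/\mu$ afterwards. Since $|f'(v)|\ge c|v|$ on $[-1,1]$,
$$f(v)\le1-c\min(v^2,1)\qquad(v\ge-\pi/b).\tag{9}$$
As $b\to0$, the function $f$ tends locally uniformly to $e^{-av}(1+av)$. For $a\ge2$, we have $2^a(1-a\log2)\le4(1-2\log2)<-\frac32$. Hence there is a constant $\delta\in(0,\log2)$ such that
$$f(v)\le-\tfrac32\qquad(-\pi/b\le v\le\delta-\log2).\tag{10}$$
We say that $\lambda$ is *resonant* at $r$ if $|P_\lambda(r)|<b^2$.

**Lemma 2.** *Let $r\in U$ with $b>0$.*

*(a) If $|P_\lambda(r)|<\alpha$, then $\lambda_1\ge2$ and $\lambda$ has at least $\mu/2$ parts.*

*(b) If $\lambda$ is resonant at $r$ and $M=\lambda_1$, then $\sum_{j\ge2}f(v_M-\log\lambda_j)\ge\mu-\alpha-Cb$.*

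*Proof.* In both cases $\Re p_\lambda<0$. So the largest part $M$ satisfies $b\log M>\pi/2$, that is, $v:=v_M>-\pi/(2b)$.

The real linear form $w\mapsto\Re w-(a/b)\Im w$ has norm $|r|/b$ and sends $e^{-ru}$ to $f(u)$. Apply it to $M^{-r}P_\lambda$ and multiply by $\mu$. This gives
$$\alpha f(v)+\sum_{j\ge2}f(v-\log\lambda_j)\ge\mu-e^{-av}\frac{|r|}b|P_\lambda|.$$
All arguments of $f$ here are at least $-\pi/b$, so all its values are at most 1. Since $e^{-av}<\sqrt\mu$, part (a) follows.

For (b), it suffices to show that $\alpha f(v)+|r|be^{-av}\le\alpha+Cb$. This is clear for $v\ge-1$. For $-\pi/(2b)<v<-1$, we have $f(v)\le-\frac12e^{-av}$, so the left side is negative. ∎

**Proposition 3.** *On every compact subinterval of $(2,\infty)$, for all $k\ge1$,*
$$|Z^{(k)}(r)|\le C\,k!\left(\frac{\log k+C}{\pi r}\right)^k.$$

*Proof.* Choose $J$ to contain the subinterval in its interior, and let $C_0$ be a large constant. The disc with centre $r$ and radius $\pi r/(\log(n+1)+C_0)$ lies in $U$. Its non-real points satisfy $e^{\pi a/|b|}>2n$. By Lemma 2(a) and conjugation, $|P_\lambda|\ge\alpha$ on this disc for every $\lambda$ with $n$ parts. Eqs. 4 and 8 and Cauchy's estimates give
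$$\frac{|Z^{(k)}(r)|}{k!}\le\frac C{(\pi r)^k}\sum_{n\ge0}\frac{C^n}{n!}\bigl(\log(n+1)+C_0\bigr)^k.$$
Since $\log(n+1)\le\log k+n/k$, the last factor is at most $(\log k+C_0)^ke^n$. ∎

For the lower bound, we need to know which resonant partitions carry the weight. For $M\ge2$, let $W_M(r)$ be the sum of $|A_\lambda|(1+|P_\lambda'|)$ over the partitions resonant at $r$ with largest part $M$. Let $W_M^*(r)$ be the same sum without the hooks. Put
$$D=\alpha|d_1(r)|,\qquad\Lambda(r)=\mu\log(eD/\mu),\qquad w_M(r)=|d_M(r)|M^a\log M.$$
By Lemma 1(a), $\sum_Mw_M\le C$ on $U$.

**Lemma 3.** *For $r\in U$ with $b>0$,*
$$W_M\le Cw_M\,\mu^\alpha e^\Lambda\,e^{-c\mu\min(v_M^2,1)},\qquad W_M^*\le Cw_M\,\mu^\alpha e^\Lambda\,\mu^{-3/2}.$$

*Proof.* Remove one part $M$ from $\lambda$. Suppose that $n$ ones and $q$ larger parts remain, so that hooks correspond to $q=0$. By Eq. 8, the sum of $|A_\lambda|(1+|P'_\lambda|)$ over the partitions with given $M,n,q$ is at most
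$$Cw_M\,(q+1)\frac{D^n}{n!}\frac{(3D/4)^q}{q!}.$$
Write $v=v_M$. Set $g=-\frac32$ if $v\le\delta$, and $g=1$ otherwise. By Lemma 2(b) and Eqs. 9 and 10, resonance requires
$$nf(v)+qg\ge\mu-\alpha-Cb.$$
Let $\tau=\log(\mu/D)$, so that $\tau\ge1$ and $\tau b=O(1)$. The indicator of this condition is at most $Ce^{\tau(nf(v)+qg-\mu+\alpha)}$. Summing over $n$ and $q$ gives
$$W_M\le Cw_M\,\mu^\alpha e^\Lambda\exp\bigl(\mu e^{-\tau(1-f(v))}-\mu\bigr)\sum_{q\ge0}(q+1)\frac{\beta^q}{q!},\qquad\beta=\tfrac34De^{\tau g}.$$
The same bound holds for $W_M^*$ with the sum restricted to $q\ge1$.

If $v\le\delta$, then $\beta=O(\mu^{-3/2})$, and both claims follow from Eq. 9.

If $v>\delta$, then $\beta=3\mu/4$, and $e^{-\tau(1-f(v))}\le\frac18$ for small $b_*$. The product of the last two factors is then at most $(1+\mu)e^{-\mu/8}$, which also gives both claims. ∎

### 4.3 Exact growth of the derivatives

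We integrate $F$ against a test function that selects the hooks with one given largest part $L$. The test function is tuned so that the residues of these hooks do not cancel.

Fix $r_0$ in the interior of $J$. Take $\eta\in(0,\frac14)$ so small that
$$\Omega=\{r_0e^{x+iy}:|x|\le\eta,\ 0\le y\le\eta\}\subset U,$$
and let $I=\Omega\cap\mathbb R$. Let $L$ be a large integer. The denominator of the hook $(L,1^n)$ vanishes at
$$\rho_n=\frac{\log(n+\alpha)+i\pi}{\log L}.$$
For $m\in[L^{r_0},2L^{r_0}]$, define
$$\rho=\rho_m,\qquad\mu_0=m+\alpha,\qquad\ell=\log\mu_0,\qquad\tau_0=\log\frac{\mu_0}{\alpha|d_1(\rho)|},\qquad\Theta=\frac{\tau_0\ell}\pi+\arg d_1(\rho)+\pi.$$
Note that $\mu=\mu_0$ at $r=\rho$. As a function of real $m$, the phase $\Theta$ has derivative $(2+o(1))\ell/(\pi m)$. We can therefore fix an *integer* $m=L^{r_0}(1+O(1/\log L))$ such that
$$\operatorname{dist}(\Theta,2\pi\mathbb Z)=O(\ell/m).\tag{11}$$
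As $L\to\infty$, we have $\rho\to r_0$, $\tau_0\sim\ell\sim r_0\log L$ and $\theta_0:=\arg\rho\sim\pi/\ell$. Also $L\sim m^{1/2-\sigma}$, where $\sigma=\frac12-\frac1{r_0}>0$.

With $z=x+iy=\log(r/\rho)$, the test function is
$$\psi(r)=\left(\frac{d_1(\rho)}{d_1(r)}\right)^{\mu_0}e^{i\xi z-\kappa z^2},\qquad\xi=\frac{\tau_0\mu_0(\ell^2+\pi^2)}\pi,\qquad\kappa=m\ell^{5/2}.$$
These parameters satisfy $\xi\theta_0\sim m\ell^2=o(\kappa)$ and $\kappa=o(\xi)$. On $\Omega$, we have $|z|\le1$ and
$$\log|\psi|\le Cm-\xi y+\kappa y^2-\kappa x^2.\tag{12}$$
Since $y\ge-\theta_0$, the term $-\xi y+\kappa y^2$ is at most $2\xi\theta_0$. For $y\ge0$, it is at most $-\xi y/2$. On $\partial\Omega\setminus I$, either $|x|\ge\eta/2$ or $y\ge\eta/2$. Hence
$$|\psi|\le e^{-c\kappa}\quad\text{on }\partial\Omega\setminus I.\tag{13}$$

**Proposition 4.** *Let $T=|d_L(\rho)|\,(\alpha|d_1(\rho)|)^m/m!$. As $L\to\infty$,*
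$$\left|\int_IF\psi\,dr\right|\asymp\frac T{\sqrt m\,\ell^2}=e^{-(1+o(1))m\ell}.$$

*Proof.* The last equality follows from Stirling's formula and Lemma 1(a). We call a quantity *negligible* if it is $O(Tm^{-p})$ for every fixed $p$.

*Step 1: Green's formula.* On $\Omega$, set
$$F_\lambda=\frac{A_\lambda\overline{P_\lambda}}{\max(|P_\lambda|^2,b^4)}.$$
This function is Lipschitz, and it equals $A_\lambda/P_\lambda$ wherever $\lambda$ is not resonant. In particular, $\sum_\lambda F_\lambda=F$ on $I$.

Suppose $\lambda$ has $n$ parts. By Lemma 2(a), either $|P_\lambda|\ge\alpha$ or $b^{-2}\le C\mu\le Cn$. Thus $|F_\lambda|\le C(1+n)|A_\lambda|$, and $\sum_\lambda|F_\lambda|\le C$ by Eq. 8.

Almost everywhere, $\bar\partial F_\lambda$ vanishes off resonance and is bounded by $Cb^{-4}|A_\lambda|(1+|P_\lambda'|)$ at resonance. Apply Green's formula to each $\psi F_\lambda$ and use Eq. 13:
$$\int_IF\psi\,dr=2i\sum_\lambda\iint_\Omega\psi\,\bar\partial F_\lambda\,da\,db+O(e^{-c\kappa}).\tag{14}$$
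The sum converges absolutely by Lemma 3, and the error term is negligible.

*Step 2: a Gaussian envelope.* Put $s=y(\ell^2+\pi^2)/\pi$, so that $\xi y=\tau_0\mu_0s$. The function $\log\mu=\pi\cot(\theta_0+y)$ is convex in $y$, with tangent $\ell-s$ at $y=0$. Therefore
$$\Delta:=\mu-\mu_0+\mu_0s\ge\mu_0(e^{-s}-1+s)\ge cm\min(s^2,|s|).$$
The definitions give the identity
$$\begin{aligned}\log|\psi|+\Lambda(r)-\Lambda(\rho)={}&-\Bigl[\mu\log\frac\mu{\mu_0}-\mu+\mu_0\Bigr]-\tau_0\Delta-\kappa|z|^2\\&+(\mu-\mu_0)\log\Bigl|\frac{d_1(r)}{d_1(\rho)}\Bigr|+2\kappa y^2.\end{aligned}$$
The bracket is nonnegative. Treating $|s|\le1$ and $|s|>1$ separately, we bound the two terms of the second line by
$$C|z|(\Delta+m|s|)\le C(\Delta+m|z|^2)\qquad\text{and}\qquad2\kappa y^2\le C\ell^{1/2}\Delta.$$
For large $L$, the whole expression is thus at most $-\tau_0\Delta/2-\kappa|z|^2/2$.

Next, $\mu\le Cm(1+\Delta)$ and $1/b\le C\log\mu$, so $b^{-4}\mu^\alpha e^{-\tau_0\Delta/2}\le C\ell^4\mu_0^\alpha$. Stirling's formula gives $w_L(\rho)\mu_0^\alpha e^{\Lambda(\rho)}\asymp Tm^{3/2}\ell$. Lemma 3 now yields
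$$b^{-4}|\psi|W_M\le CTm^{3/2}\ell^5\,\frac{w_M(r)}{w_L(\rho)}\,e^{-\kappa|z|^2/2}\,e^{-c\mu\min(v_M^2,1)}.\tag{15}$$
The same bound holds for $W_M^*$, with the last factor replaced by $\mu^{-3/2}$.

*Step 3: reduction to the largest part $L$.* We have $\sum_Mw_M(r)/w_L(\rho)\le e^{CL}$. Where $|z|\ge\ell^{-2}$, we have $\kappa|z|^2\ge m\ell^{-3/2}$, so this region contributes negligibly to Eq. 14.

From now on, let $|z|\le\ell^{-2}$. Then $\mu\asymp m$ and $|\pi/b-\log L|\le C\ell^2|z|$. It follows that $|\log(M/L)|\le|v_M|+C\ell^2|z|$. The product of the last two factors in Eq. 15 is therefore at most
$$e^{-\kappa|z|^2/4}\exp\bigl(-cm\ell^{-2}\min(\log^2(M/L),1)\bigr).$$
The terms with $M>2L$ are again negligible in total. For $M\le2L$, Lemma 1(a) gives
$$\log\frac{w_M(r)}{w_L(\rho)}\le C(|M-L|+\ell+L|z|).$$
Here $CL|z|\le\kappa|z|^2/4+O(1)$, because $L^2\le\kappa$. Moreover,
$$m\ell^{-2}\min(\log^2(M/L),1)\ge cm^{2\sigma}\ell^{-2}(M-L)^2.$$
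So all terms with $M\ne L$ are negligible in total.

*Step 4: reduction to hooks.* The derivative bound in Lemma 1(a) gives $w_L(r)/w_L(\rho)\le e^{CL|z|}\le Ce^{\kappa|z|^2/4}$. By the version of Eq. 15 for $W_L^*$, the non-hooks contribute at most
$$CT\ell^5\iint_\Omega e^{-\kappa|z|^2/4}\,da\,db\le CT\ell^{5/2}/m.$$
The hooks $(L,1^n)$ contribute negligibly, in absolute value, where $|z|\ge m^{-1/2}$. Indeed, $\kappa|z|^2\ge\ell^{5/2}$ there.

If $|z|\le m^{-1/2}$, then $L^r=-\mu_0+O(\sqrt m\,\ell)$. A hook $(L,1^n)$ resonant at such a point has $|n-m|\le u_*:=\sqrt m\,\ell^2$. Since
$$P_{(L,1^n)}(r)=(n+\alpha)(1-L^{r-\rho_n}),$$
resonance also forces $|r-\rho_n|<1/m$.

Conversely, let $|n-m|\le u_*$. The disc $|r-\rho_n|\le1/m$ lies in $\Omega$ and contains no other zero of this denominator. The hook is not resonant on its boundary. By Green's formula, the contribution of this hook on this disc to Eq. 14 is $2\pi i\,\mathrm{Res}_n$, where
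$$\mathrm{Res}_n=\psi(\rho_n)\,\frac{\alpha d_L(\rho_n)\,(-\alpha d_1(\rho_n))^n}{n!\,(n+\alpha)\log L}.$$
All other contributions have been bounded above. We obtain
$$\int_IF\psi\,dr=2\pi i\sum_{|n-m|\le u_*}\mathrm{Res}_n+O(T\ell^{5/2}/m).\tag{16}$$

*Step 5: the sum of the residues.* We have $|\mathrm{Res}_m|\asymp T/(m\ell)$. Let $n=m+u$ with $|u|\le u_*$, and put $z_n=\log(\rho_n/\rho)$. Then
$$\frac{\mathrm{Res}_n}{\mathrm{Res}_m}=e^{i\xi z_n-\kappa z_n^2}\,(-\alpha d_1(\rho))^u\,\frac{m!}{n!}\left(\frac{d_1(\rho_n)}{d_1(\rho)}\right)^{u-\alpha}\frac{d_L(\rho_n)}{d_L(\rho)}\,\frac{\mu_0}{n+\alpha}.$$
The last two factors are $1+O(Lu_*/m)$. For the others, put $\omega=\ell+i\pi$ and use
$$z_n=\frac u{\mu_0\omega}-\frac{u^2}{2\mu_0^2\omega}\Bigl(1+\frac1\omega\Bigr)+O\Bigl(\frac{|u|^3}{m^3}\Bigr),\qquad\frac{i\xi}{\mu_0\omega}=\tau_0+\frac{i\tau_0\ell}\pi,$$
$$\log\frac{m!}{n!}=-u\ell-\frac{u^2}{2\mu_0}+O\Bigl(\frac{|u|}m+\frac{|u|^3}{m^2}\Bigr).$$
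This gives
$$\mathrm{Res}_n/\mathrm{Res}_m=e^{iu\Theta-Qu^2}\bigl(1+O(m^{-\sigma/2})\bigr),$$
where
$$\begin{aligned}2\mu_0Q&=\Bigl(\tau_0+\frac{i\tau_0\ell}\pi\Bigr)\Bigl(1+\frac1\omega\Bigr)+1+\frac{2\kappa}{\mu_0\omega^2}-\frac{2\rho\,d_1'(\rho)}{\omega\,d_1(\rho)}\\&=\tau_0+\frac{i\tau_0(\ell+1)}\pi+O(\ell^{1/2}).\end{aligned}$$
By Eq. 11, the factor $e^{iu\Theta}$ can be absorbed in the error term.

We have $\Re Q\asymp\ell/m$ and $|Q|\asymp\ell^2/m$, so $\Re(1/Q)\asymp m/\ell^3$. Poisson summation gives
$$\sum_{u\in\mathbb Z}e^{-Qu^2}=\sqrt{\pi/Q}\,\sum_{j\in\mathbb Z}e^{-\pi^2j^2/Q}=(1+o(1))\sqrt{\pi/Q},$$
whose modulus is of order $\sqrt m/\ell$. The terms with $|u|>u_*$ add up to $o(1)$. The relative errors contribute $O(m^{1/2-\sigma/2})$. The sum in Eq. 16 therefore has modulus of order $T/(\sqrt m\,\ell^2)$, which dominates the error term there. ∎

**Proposition 5.** *For every $\alpha>0$ and all $2<r_1<r_2$,*
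$$\lim_{k\to\infty}\frac1{\log k}\left(\max_{r_1\le r\le r_2}\frac{|Z^{(k)}(r)|}{k!}\right)^{1/k}=\frac1{\pi r_1}.$$
*The Taylor series of $Z$ has radius of convergence zero at every $r\ge2$.*

*Proof.* Let $\Gamma_k$ denote the maximum. Proposition 3 gives the upper bound.

For the lower bound, take $J=[r_1,r_2]$ in the construction above. Given $k$, choose $L$ with $L^{r_0}(r_0\log L)^2\sim k$. Then
$$m\ell^2\sim\xi\theta_0\sim k,\qquad\theta_0\sim\pi/\log k,\qquad\kappa\sim k\sqrt{\log k}.$$
In particular, the integral in Proposition 4 has modulus $e^{-o(k)}$.

Extend $Z$ to $\Omega$ by
$$\widetilde Z(a+ib)=\sum_{j<k}Z^{(j)}(a)\frac{(ib)^j}{j!}.$$
The sum defining $\bar\partial\widetilde Z$ telescopes, so $|\bar\partial\widetilde Z|\le k\Gamma_kb^{k-1}$. By Eq. 5, $|\widetilde Z|\le e^{O(k\log\log k)}=e^{o(\kappa)}$. The function $B$ is holomorphic and has no zeros. Green's formula for $\widetilde Z\psi/B$ and Eq. 13 give
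$$e^{-o(k)}\le e^{-c\kappa}+Ck\,\Gamma_k\max_\Omega b^{k-1}|\psi|.$$
Write $\arg r=t\theta_0$. Then $b\le r_0e^\eta\theta_0t$ and $y=(t-1)\theta_0$. Eq. 12 gives, uniformly on $\Omega$,
$$\log|\psi|\le-k(t-1)+o(k)(1+t).$$
Maximizing over $t\ge0$ shows that $\max_\Omega b^{k-1}|\psi|\le(r_0e^\eta\theta_0)^ke^{o(k)}$. Therefore
$$\liminf_{k\to\infty}\frac{\Gamma_k^{1/k}}{\log k}\ge\frac1{\pi r_0e^\eta}.$$
Let $\eta\to0$, and then $r_0\to r_1$.

If $Z$ were analytic at some $r\ge2$, then $\Gamma_k^{1/k}$ would be bounded for a small interval to the right of $r$. This contradicts the limit. The remark after Proposition 2 gives the last assertion. ∎

The constant has a simple interpretation. The $k$-th derivative is governed by partitions with $k^{1+o(1)}$ singletons and one part of size $k^{1/r+o(1)}$. Their poles lie at height about $\pi r/\log k$.

### 4.4 Powers between 1 and 2

For $1<r<2$, the coefficients $d_j$ grow exponentially and Eq. 4 is no longer available. We use the dependence on $\alpha$ instead.

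**Proposition 6.** *There is a set $\mathcal N\subset(0,\infty)$ of zero logarithmic capacity, hence of Hausdorff dimension zero, with the following property. For $\alpha\in(0,\infty)\setminus\mathcal N$, the Taylor series of $Z$ has radius of convergence zero at every $r>1$.*

*Proof.* Write $F(r,\alpha)$ for the integral in Eq. 2. Let $\mathcal N$ be the set of $\alpha>0$ such that $F(\cdot,\alpha)$ is analytic at some point of $(1,\infty)$. By the remark after Proposition 2, it suffices to show that $\mathcal N$ has zero capacity.

*Step 1: continuation in $\alpha$.* For real $r>1$, Eq. 3 gives
$$F(r,\alpha)=\int_0^1e^{-\alpha t-\alpha V_r(t)}dt+\sum_\lambda\frac{A_\lambda e^{-P_\lambda}}{P_\lambda}.\tag{17}$$
For complex $\alpha$, we have
$$\sum_\lambda|A_\lambda e^{-P_\lambda}|\le\exp\Bigl(|\alpha|+|\alpha|\sum_j|d_j|e^{-j^r}\Bigr).$$
Let $R$ be a positive integer. If $|\alpha|\le R$ and $|\lambda|>R$, then $|P_\lambda|\ge1$. So Eq. 17 continues
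$$G_R(r,\alpha)=F(r,\alpha)\prod_{|\lambda|\le R}(\alpha+p_\lambda(r))$$
holomorphically to $|\alpha|<R$. This continuation is continuous and bounded for $r$ in any compact subinterval of $(1,\infty)$.

*Step 2: reduction to a compact set.* Let $J\subset(1,\infty)$ be a compact interval with rational ends, and let $\gamma>1$ be rational. Let $\mathcal E_\gamma$ be the open Bernstein ellipse of $J$ with parameter $\gamma$. For a positive integer $C_0$, let $E$ be the set of $\alpha\in[1/C_0,C_0]$ such that $F(\cdot,\alpha)$ extends from $J$ to a holomorphic function on $\mathcal E_\gamma$ bounded by $C_0$.

Each such $E$ is compact by Montel's theorem, and $\mathcal N$ is their countable union. Suppose, for a contradiction, that some $E$ has positive capacity.

*Step 3: continuation in both variables.* Let $R_0\ge\max(2,C_0)$. The Bernstein–Walsh inequality [13, Theorem 5.5.7] provides $H\ge2$ such that every polynomial $q$ satisfies
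$$\max_{|\alpha|\le R_0}|q|\le H^{\deg q}\max_E|q|.$$
Take $R\ge H^2R_0$. Suppose $g$ is holomorphic and bounded by 1 on $|\alpha|<R$, and that $|g|\le\epsilon\le1$ on $E$. Let $n\ge0$ be the least integer with $H^{-2n}\le\epsilon$. The first $n$ terms of the Taylor series of $g$ approximate it within $2\epsilon$ on $|\alpha|\le R_0$. Hence
$$\max_{|\alpha|\le R_0}|g|\le3H^n\epsilon+2\epsilon\le5H\sqrt\epsilon.\tag{18}$$

Let $g_k(\alpha)$ be the $k$-th Chebyshev coefficient of $G_R(\cdot,\alpha)$ on $J$. It is holomorphic on $|\alpha|<R$ and bounded uniformly in $k$. A holomorphic function bounded by 1 on $\mathcal E_\gamma$ has Chebyshev coefficients at most $2\gamma^{-k}$ [16, Theorem 8.1]. So $g_k=O(\gamma^{-k})$ on $E$, and Eq. 18 gives $g_k=O(\gamma^{-k/2})$ on $|\alpha|\le R_0$.

The Chebyshev series therefore extends $G_R$ holomorphically to
$$\mathcal E\times\{|\alpha|<R_0\},\qquad\mathcal E=\mathcal E_{\sqrt\gamma}.$$
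This holds for every $R_0$ once $R$ is large enough, and the ellipse $\mathcal E$ does not depend on $R_0$.

*Step 4: the contradiction.* Choose $R_1$ such that $G_{R_1}$ extends to $\mathcal E\times\{|\alpha|<2\}$. Take $r_0\in J$, a large integer $L$, and $n=\lfloor L^{r_0}\rfloor$. The hook $\lambda=(L,1^n)$ then satisfies $|\lambda|>R_1$. The point $\rho=(\log(n+1)+i\pi)/\log L$ lies in $\mathcal E$, and $p_\lambda(\rho)=-1$.

Apply Step 3 again with $R_0>\sup_{\mathcal E}|p_\lambda|$ and a large $R_2\ge|\lambda|$. The identity
$$G_{R_2}=G_{R_1}\prod_{R_1<|\nu|\le R_2}(\alpha+p_\nu)$$
holds for $r\in J$ and $|\alpha|<2$, hence on $\mathcal E\times\{|\alpha|<2\}$. So the holomorphic function $r\mapsto G_{R_2}(r,-p_\lambda(r))$ vanishes near $\rho$. It must vanish on all of $\mathcal E$.

For $r\in J$, however, Eq. 17 shows that this function equals
$$A_\lambda\big|_{\alpha=-p_\lambda(r)}\prod_{|\nu|\le R_2,\ \nu\ne\lambda}\bigl(p_\nu(r)-p_\lambda(r)\bigr).$$
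The first factor is nonzero because the $d_j$ have no zeros. Each other factor is a nonzero Dirichlet polynomial, so it has finitely many zeros in $J$. This is a contradiction. ∎

## 5 Use case: zeta formulas and complex powers

We return to the two suggestions of [12]. For each $N$, summing Eq. 1 over seating arrangements makes $\mathbb EK_N$ a meromorphic function of $r$.

**Proposition 7.** *Suppose that $r_0\ge2$ and $\alpha>0$, or that $r_0>1$ and $\alpha\in(0,\infty)\setminus\mathcal N$. Then no function meromorphic near $r_0$ agrees with $Z$ on a real neighbourhood of $r_0$. Moreover, on every complex disc centred at $r_0$, the supremum of $|\mathbb EK_N|$, possibly infinite, tends to infinity with $N$.*

*Proof.* Such a meromorphic function would have no pole at $r_0$, since $Z$ is continuous. So $Z$ would be analytic there, contrary to Proposition 5 or 6. If a subsequence of $\mathbb EK_N$ were bounded on a disc, Montel's theorem would produce such a function. ∎

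Under the same conditions, neither $Z(r)/\zeta(r)$ nor $Z(r)/\zeta((r^2+1)/2)$ is analytic at $r_0$. No analytic correction factor can therefore make the zeta formula exact.

The zeta function does describe $Z$ to first order in $\alpha$. Write $H(t)=\mathbb E(t-S)_+$, so that $Z=\alpha\int_0^\infty e^{-\alpha H}$ and $\int_0^\infty\alpha H'e^{-\alpha H}=1$. Since $0\le H(t)\le t$, we get for fixed $r>1$
$$Z(r)=1+\alpha\int_0^\infty\mathbb P(S>t)e^{-\alpha H(t)}dt=1+\alpha\zeta(r)+O(\alpha^2)\qquad(\alpha\to0).$$

## 6 Conclusion

We have studied how the limiting expected number of clusters of the PCRP depends on the power. For every $\alpha>0$, it is quasi-analytic on $(1,\infty)$ and analytic at no point of $[2,\infty)$. On intervals $[r_1,r_2]$ above 2, its largest $k$-th Taylor coefficient has modulus $((1+o(1))\log k/(\pi r_1))^k$. For $\alpha$ outside a set of zero capacity, it is analytic at no point of $(1,\infty)$. In these ranges, the zeta approximation cannot be improved to an exact analytic formula, and the limit has no holomorphic continuation to complex powers.

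Two questions remain for $1<r<2$. We have not shown that the exceptional set $\mathcal N$ is empty, so a prescribed value such as $\alpha=1$ is not covered in that range. We also do not know the exact growth rate of the derivatives there.
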